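# How Far Progressive Sampling Can See: Optimal Learning-Curve Forecasts for Local Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive sampling measures accuracy on small samples and must then decide whether a large sample would do better. We determine how far ahead such measurements can see, assuming only that instances are independent and identically distributed.

For any rule that predicts from its $k$ nearest instances, the exact expected accuracies at distinct sizes $n_i\ge 2k$ determine the accuracy at a larger size $N$ to within $2^k\exp(-\sum n_i/2N)$. For nearest neighbor in general metric spaces, with all $n_i\le N/2$, the exponent is optimal up to a constant. Thus a schedule sees about as far as the sum of its sizes. With Poisson sample sizes, a similar law holds for every algorithm whose predictions each rest on at most $k$ training instances.

When accuracies must be measured from $n$ instances in fixed dimension, we forecast to within $\epsilon$ up to size of order $n\log n/(k+\log(1/\epsilon))$. In the worst case over rules, no procedure does better, provided $\epsilon\le1/100$ and $k+\log(1/\epsilon)$ is at most a small multiple of $\log n$. For two-class majority voting with any odd $k$, we reach order $n\log(n/k)/\log(1/\epsilon)$. For nearest neighbor with fixed dimension, small fixed tolerance and unrestricted classes, detecting convergence takes $\Theta(N/\log N)$ instances, even if the curve is known to be concave.

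## 1 Introduction

Stopping at a small sample saves time, but it hides what the full database would have achieved. Provost, Jensen and Oates [13] studied this decision through *progressive sampling*, which runs an induction algorithm on a *schedule* $S=\{n_1<\dots<n_J\}$ of sample sizes. For polynomial-time induction, they proved that a geometric schedule costs only a constant factor more than knowing the right size in advance, provided that convergence can be detected cheaply. They left two problems open: detecting convergence efficiently, and locating it from the part of the learning curve already observed.

The usual responses are to fit a power law [7, 9] or to assume that the curve is concave. Neither assumption is safe. In a recent large study, about 15% of the curves departed significantly from monotonicity or concavity [20]. We assume no shape for the curve, and ask three questions.

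1. How far beyond a schedule do its measurements determine the curve?
2. How many instances does it take to detect convergence?
3. Can a procedure that inspects the instances do better than one that sees only the curve?

We answer all three for *local rules*, which apply an arbitrary function to the $k$ nearest training instances. For this class, Rogers and Wagner [14] and Devroye and Wagner [5] gave distribution-free estimates of accuracy at the current sample size. Our estimates apply to sample sizes larger by an unbounded factor.

We first show that the reach of a schedule is governed by its *total size* $\|S\|=\sum_i n_i$. A geometric schedule is cheap because its total size is small, and for the same reason it cannot see far. We extend this principle to a much wider class of algorithms. Next we account for measurement error and obtain a convergence detector, and we adapt the method to votes among many neighbors. Finally, we prove lower bounds for arbitrary procedures.

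Our positive results do not cover greedy decision trees, although one of our lower bounds applies to fully grown trees. We have not optimized constants.

## 2 Learning curves and local rules

Instances $z=(x,y)$ are drawn independently from an unknown distribution $P$. An algorithm trained on a finite sample $T$ earns a score $s(T,z)\in[0,1]$ on a test instance $z$. For a classifier, the score indicates a correct prediction. The algorithm does not use the order of $T$. It may use a random seed, and independent uniform *tags* attached to the training instances. All functions are assumed measurable.

The *learning curve* $acc(m)$ is the expected score with $m$ training instances. Following [13], we call it *well behaved* if it is nondecreasing and concave.

**Definition 1** *Fix a real-valued dissimilarity between feature vectors. For a test instance $z$, order $T$ by dissimilarity to $z$, breaking ties by tags. An algorithm is* $k$-local *if its score, averaged over the seed, is a fixed function $\psi$ of $z$ and the first $\min(k,|T|)$ instances.*

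Nearest-neighbor votes and local regression are examples. So is any fixed model that is supplied with $k$ retrieved examples.

**Definition 2** *An algorithm has* support size $k$ *if, for every seed, tagged sample $T$ and test instance $z$, there is a set $B\subseteq T$ with $|B|\le k$ such that $s(T',z)=s(T,z)$ whenever $B\subseteq T'\subseteq T$.*

This is a form of stable compression [4] in which $B$ may depend on the test instance, so the model as a whole may be arbitrarily complex. It covers the hard-margin support vector machine on separable data in $\mathbb R^d$, with $k=d+1$. It also covers the classifier that predicts positive on the convex hull of the positive instances, and any rule that fires when the sample contains some pattern of at most $k$ instances.

**Definition 3** *Given a database size $N$, $n_{min}(\epsilon)$ is the least $m\ge1$ such that $acc(m')\ge acc(N)-\epsilon$ for all $m'\in[m,N]$.*

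Figure 1 shows the procedure we analyze. Throughout, $0<\epsilon\le1/2$ and $\ell=\ln(1/\epsilon)$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

> Draw a pilot sample of $n$ instances
> Measure accuracy on an arithmetic schedule of sizes at most $n/2$
> Compute a forecast $\tilde a(m)$ for each $m\in[n,N]$
> $\hat n\leftarrow$ least such $m$ with $\tilde a(m)\ge\tilde a(N)-3\epsilon$
> **return** the model induced from $\hat n$ instances

Figure 1: Progressive sampling with forecasts

## 3 Determining the reach of a schedule

In this section accuracies at the schedule points are known exactly. We show that learning curves extend to analytic functions of controlled size, and then interpolate.

### 3.1 A forecasting formula

Let $\Omega=\{x\in\mathbb C:|x-1|<1\}$. Equivalently, $x\in\Omega$ when $\operatorname{Re}(1/x)>1/2$. For distinct $x_1,\dots,x_J\in(0,1)$, define

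$$w_i=x_i(2-x_i)\prod_{l\ne i}\frac{(1-x_l)(x_i+x_l-x_ix_l)}{x_i-x_l}.\tag{1}$$

The next lemma is classical interpolation by Blaschke products, the technique behind the Müntz–Szász theorem [2].

**Lemma 1** *If $G$ is analytic on $\Omega$ and $|G|\le1$, then*

$$\Big|G(1)-\sum_iw_iG(x_i)\Big|\le\prod_i(1-x_i).$$

*If $x_i=ix_1$ for all $i$, then $|w_i|\le W_i:=2^{J+i}\binom Ji$, and $\sum_iW_i\le6^J$.*

**Proof:** Put $a_i=1-x_i$ and $B(\zeta)=\prod_i(a_i-\zeta)/(1-a_i\zeta)$. On the unit circle, $|B|=1$. Integrate $G(1-\zeta)/(\zeta B(\zeta))$ over circles about zero whose radii increase to 1. The residue theorem gives

$$\left|\frac{G(1)}{B(0)}+\sum_i\frac{G(x_i)}{a_iB'(a_i)}\right|\le1 .$$

Multiply by $B(0)=\prod a_i$. The coefficient $-B(0)/(a_iB'(a_i))$ equals $w_i$. If $x_i=ix_1$, then

$$|w_i|\le\prod_{l\ne i}\frac{i+l}{|i-l|}=\frac12\binom{J+i}{i}\binom Ji\le W_i .$$

The binomial theorem bounds the sum. □

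### 3.2 When does a schedule determine the curve?

**Theorem 1** *Let $k\le n_1<\dots<n_J<N$. Put $x_i=(n_i-k+1)/(N-k+1)$ and define $w_i$ by (1). For every $k$-local rule and every distribution,*

$$\Big|acc(N)-\sum_iw_ix_i^k\,acc(n_i)\Big|\le2^k\exp\Big(-\frac1N\sum_i(n_i-k+1)\Big).$$

*If $n_1\ge2k$, the error is at most $2^ke^{-\|S\|/2N}$.*

**Proof:** Given the test instance, define the *rank* of a tagged training instance to be the probability that an independent tagged instance precedes it. Ranks are independent and uniform on $[0,1]$.

Designate $k$ training instances. Let $V$ be their largest rank, and let $\psi$ be the score they would give as the $k$ nearest. With $m\ge k$ instances in all, they are the $k$ nearest with conditional probability $(1-V)^{m-k}$. By symmetry,

$$acc(m)=\binom mk E\big[\psi\,(1-V)^{m-k}\big].$$

Hence $acc(m)=A(m-k+1)$, where

$$A(t)=\frac{t(t+1)\cdots(t+k-1)}{k!}\,E\big[\psi\,(1-V)^{t-1}\big].$$

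The density of $V$ is $ku^{k-1}$, so $A$ is analytic for $\operatorname{Re}t>0$. For real $t>0$, the beta integral gives $E(1-V)^{t-1}=k!/(t(t+1)\cdots(t+k-1))$. Since $0\le\psi\le1$,

$$|A(t)|\le\prod_{j=0}^{k-1}\frac{|t+j|}{\operatorname{Re}t+j}\le\left(\frac{|t|}{\operatorname{Re}t}\right)^k .$$

On $\Omega$ we have $|x|/\operatorname{Re}x<2/|x|$. Therefore $G(x)=(x/2)^kA((N-k+1)x)$ is bounded by 1. Apply Lemma 1, multiply by $2^k$, and use $1-x_i\le e^{-x_i}$. □

The forecast needs no knowledge of the dissimilarity or of $\psi$.

### 3.3 Algorithms of bounded support size

Definition 2 supplies no integral formula for the curve, since an algorithm may have many overlapping supports. We use a counting argument instead, similar to the one in Håstad's switching lemma [8].

Let the sample size be Poisson with mean $t$, and write

$$F(t)=e^{-t}\sum_{m\ge0}acc(m)\,\frac{t^m}{m!}$$

for the expected score. This is an entire function. It is also close to the ordinary curve. To compare sizes $m$ and $N$, delete $|m-N|$ random instances from the larger sample. A given support is hit with probability at most $k|m-N|/N$, so $|F(N)-acc(N)|\le k/\sqrt N$.

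**Theorem 2** *For every algorithm of support size $k$ and every distribution,*

$$|F(\rho e^{i\theta})|\le\frac1{1-k|\sin\theta|}\quad\text{if }\rho>0,\ |\theta|<\pi/2,\ k|\sin\theta|<1.\tag2$$

*Given $0<n_1<\dots<n_J<N$, put $t_i=(n_i/N)^{2k}$ and $x_i=2t_i/(1+t_i)$. With the weights (1),*

$$\Big|F(N)-\sum_iw_iF(n_i)\Big|\le5\exp\Big(-2\sum_i(n_i/N)^{2k}\Big).$$

**Proof:** Fix $T$, $z$ and the seed. Let $p(q)$ be the expected score after each instance of $T$ is deleted independently with probability $q$. This is a polynomial in $q$.

We evaluate the score with a decision tree. The *current set* consists of the instances not yet known to be deleted. Choose a support for it, and query the unqueried members of that support in order. At the first deletion, update the current set and choose a new support. If no member is deleted, stop. The score is then determined, because the surviving sample lies between the support and the current set.

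Each deletion occurs at one of at most $k$ positions in a support. Thus at most $k^j$ leaves have exactly $j$ deletions. Each such leaf contributes to $p(q)$ a score times $q^j$ times a power of $1-q$. Consequently, for complex $q$,

$$|p(q)|\le\sum_{j\ge0}(k|q|)^j\quad\text{whenever }|1-q|\le1.$$

Now let $|T|$ be Poisson with mean $t$. By Poisson thinning, $F(t(1-q))=E\,p(q)$ for $q\in[0,1]$. Both sides are entire in $q$, since $|p(q)|\le(|q|+|1-q|)^{|T|}$. The identity therefore holds for all complex $q$. Choose $t=\rho/\cos\theta$ and $1-q=e^{i\theta}\cos\theta$. Then $|q|=|\sin\theta|$, which proves (2).

For $|\theta|\le\pi/4k$, (2) gives $|F|\le1/(1-\pi/4)<5$. The map $x\mapsto x/(2-x)$ takes $\Omega$ onto the right half-plane. Hence Lemma 1 applies to

$$G(x)=\tfrac15F\Big(N\big(x/(2-x)\big)^{1/(2k)}\Big).$$

Finally, $1-x_i=(1-t_i)/(1+t_i)\le e^{-2t_i}$. □

### 3.4 The optimality of these forecasts

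To show that neither theorem can be much improved, we construct a perturbation that vanishes at every schedule point.

**Lemma 2** *Let $y_1,\dots,y_J\in[0.6,1)$ and $s\ge\sum_i(1-y_i)$. There is a real power series $Q(y)=\sum_{j\ge1}c_jy^j$ that vanishes at 1 and at every $y_i$, such that $Z=\sum|c_j|$ is finite and*

$$\frac{|Q(y)|}Z\ge\frac{e^{-7s}}{140}\quad(0.1\le y\le0.37),\qquad\sum_{j>D}\frac{|c_j|}{2Z}\le\frac{1+s}{\sqrt D}\quad(D=1,2,\dots).$$

**Proof:** Take $Q(y)=y(1-y)^2B(y)$, where $B(y)=\prod_i(y_i-y)/(1-y_iy)$. On the unit circle, $|1-y|\le2|y-y_i|$ and

$$|B'(y)|\le\sum_i\frac{1-y_i^2}{|y-y_i|^2}.$$

Thus $|Q'|\le8(1+s)$ there. Parseval's identity gives $\sum j^2c_j^2\le64(1+s)^2$. By Cauchy–Schwarz, $Z\le11(1+s)$ and $\sum_{j>D}|c_j|\le8(1+s)/\sqrt D$. Also $Z\ge|Q(-1)|=4$, which gives the second claim.

For $y\in[0.1,0.37]$, we have $y(1-y)^2\ge0.08$ and

$$\frac{1-y_iy}{y_i-y}=1+\frac{(1-y_i)(1+y)}{y_i-y}\le e^{6(1-y_i)}.$$

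So $|Q(y)|\ge0.08e^{-6s}$, and the first claim follows. □

**Theorem 3** *Let $S$ be a schedule with $n_J\le N/2$, and put $\Delta=c\,e^{-7\|S\|/N}$. For two-class nearest neighbor in a certain fixed metric space:*

*(a) there are two well-behaved learning curves that agree on $S$ and differ by at least $\Delta$ at $N$;*

*(b) the constant $5/8$ is a learning curve, and another learning curve equals $5/8$ on $S$ and is at least $5/8+\Delta$ at $N$.*

**Proof:** Let $x$ be uniform on $[0,1]$, with distance $x+x'$ between distinct points. Almost surely, the nearest neighbor is the training point with the smallest coordinate, $X_{(1)}$. With labels $\pm1$ and $g(x)=E[y\mid x]$,

$$acc(m)=\tfrac12+\tfrac12\,E[g(x)]\,E[g(X_{(1)})].$$

Add the size 1 to $S$, and apply Lemma 2 with $y_i=e^{-n_i/N}$ and $s=(\|S\|+1)/N$. Let $h_j$ be the indicator of $x>1-e^{-j/N}$, so that $E\,h_j(X_{(1)})=e^{-jm/N}$.

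For (a), take $g_\pm=1-\sum_jc_j^\pm h_j/(2Z)$, where $c_j^+$ and $c_j^-$ are the positive and negative parts of $c_j$. Both curves are nondecreasing and concave. The two values of $E\,g_\pm(X_{(1)})$ differ by $|Q(e^{-m/N})|/(2Z)$. Taking $m=1$ shows that $Eg_+=Eg_-$, and this mean is at least $1/2$. The curves therefore agree on $S$ and differ at $N$ by at least $|Q(1/e)|/(8Z)\ge\Delta$.

For (b), $g=1/2$ gives the constant curve. The choice $g=1/2\pm\sum_jc_jh_j/(2Z)$ gives $acc(m)=5/8\pm Q(e^{-m/N})/(8Z)$. Choose the sign of $Q(1/e)$. □

A doubling schedule has $\|S\|<2n_J$. At any $N\ge2n_J$, its worst-case forecast error is therefore at least an absolute constant, even with perfect measurements and a well-behaved curve. Provost, Jensen and Oates supplement their schedule with $l$ extra sizes near $n_J$. Theorems 1 and 3 show what this can buy: with exact measurements, and for fixed $k$ and small fixed $\epsilon$, a reach of order $l\,n_J$.

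Part (b) also applies to deterministic adaptive schedules, by taking $S$ to be the sizes requested on the constant curve. A detector that sees only the curve, and is valid for all distributions at a small constant tolerance, must request total size $\Omega(N)$ even when $n_{min}=1$.

For bounded support size, the power $2k$ in Theorem 2 cannot be reduced below $k$.

**Theorem 4** *Suppose $N\ge4k^k$ and $(n_J/N)^k\le1/5$. Put $s=\sum_i(n_i/N)^k$ and $\delta=6(1+s)\sqrt{k^k/N}$. There are an algorithm of support size $k$ and two distributions whose curves $F$ differ by at most $\delta$ on $S$, and by at least $e^{-14s}/140-\delta$ at $N$.*

**Proof:** A *group* consists of $k$ atoms, each of probability $1/(kN)$. It is *complete* if all its atoms occur in the sample. A *batch* consists of $2k^k$ groups. Use $D=\lfloor N/(4k^k)\rfloor$ disjoint batches, whose total mass is at most $1/2$. At Poisson size $t$, a batch has no complete group with probability

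$$y(t)=\big(1-(1-e^{-t/(kN)})^k\big)^{2k^k}.$$

We have $1-y(t)\le2(t/N)^k$. Also, $(1-e^{-1/k})^k$ lies between $k^{-k}/2$ and $k^{-k}$. Hence $y(N)\le1/e$, and $y(N)\ge(3/4)^8>0.1$ for $k\ge2$. For $k=1$, $y(N)=e^{-2}>0.1$. Apply Lemma 2 with $y_i=y(n_i)$ and parameter $2s$.

Add *probe* atoms $j=1,\dots,D$, with masses $|c_j|/(2Z)$, and put any remaining mass on one further atom. At probe $j$, the algorithm predicts 1 exactly when the first $j$ batches contain no complete group. Away from the probes, both prediction and label are 0. One instance from each atom of a complete group, or else the empty set, supports each prediction.

In the first distribution, probe $j$ has label 1 if $c_j>0$ and label 0 otherwise. In the second, the probe labels are reversed. The difference of the curves is

$$\sum_{j\le D}\frac{c_j}{2Z}\big(2y(t)^j-1\big).$$

Since $Q(1)=0$, this is within $(1+2s)/\sqrt D\le\delta$ of $Q(y(t))/Z$. □

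## 4 Detecting convergence

We now measure the curve from $n$ instances. For $m\le n/2$, let $\widehat{acc}(m)$ be the average score on the last $\lceil n/2\rceil$ instances after training on the first $m$. Tags and seeds are drawn afresh for each test instance.

In this section and the next, features lie in $\mathbb R^d$ and dissimilarity is given by a norm. Put $\Gamma=5^d+1$. The next lemma combines Stone's cone argument [16] with the Efron–Stein inequality [6].

**Lemma 3** *Suppose that deleting one tagged instance changes the seed-averaged score of a $k$-local rule by at most $\beta$. (One may always take $\beta=1$.) For $1\le m\le n/2$,*

$$E|\widehat{acc}(m)-acc(m)|\le n^{-1/2}+\beta\Gamma k\sqrt{2/m}.$$

**Proof:** Let $R(T)$ be the expected score given the untagged training sample. Testing contributes expected error at most $n^{-1/2}$, so it remains to bound the variance of $R$. Let $\rho$ be the conditional probability, given $T$, that the first training instance is among the $k$ nearest to a test instance. Efron–Stein gives

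$$\operatorname{Var}R\le\sum_iE\big(R(T)-R(T\setminus\{z_i\})\big)^2\le m\beta^2E\rho^2 .$$

By a volume argument, a maximal $1/2$-separated subset of the unit sphere has at most $5^d$ points. Hence the sphere splits into at most $5^d$ parts, within each of which all distances are below 1. These define cones with apex at the first training point $x_1$, excluding the apex itself. If $x,x'$ lie in one cone and $\|x'-x_1\|\le\|x-x_1\|$, the triangle inequality gives $\|x-x'\|<\|x-x_1\|$.

The contribution of a cone to $\rho$ is thus at most the mass of those $x$ in it for which fewer than $k$ training points of the cone lie within distance $\|x-x_1\|$ of $x_1$. The second moment of this mass is the probability that two independent test points both qualify. Pool them with the other $m-1$ training points, and order the points in the cone by distance from $x_1$, breaking ties at random. Both test points must be among the first $k+1$. By exchangeability, this has probability at most $k(k+1)/(m(m+1))\le2k^2/m^2$.

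If $x_1$ is an atom of mass $p$, it contributes at most $pk/(1+M)$, where $M\sim\operatorname{Bin}(m-1,p)$. We have

$$E(1+M)^{-2}\le2E\frac1{(1+M)(2+M)}\le\frac2{m^2p^2},$$

so this contribution also has second moment at most $2k^2/m^2$. Adding the at most $\Gamma$ contributions in $L^2$ gives $E\rho^2\le2\Gamma^2k^2/m^2$. □

**Theorem 5** *Let $L=\ln(n/\Gamma^2)$, and suppose $n\le N\le cnL/(k+\ell)$. For every $k$-local rule and every distribution, measurements from $n$ instances on an arithmetic schedule of $O(\log n)$ sizes yield forecasts $\tilde a(m)$ with*

$$E\max_{n\le m\le N}|\tilde a(m)-acc(m)|\le\epsilon .$$

**Proof:** Take $c=1/400$ and

$$J=\big\lceil16(N/n)(k+\ln(2/\epsilon))\big\rceil,\qquad h=\lfloor n/(4J)\rfloor,\qquad n_i=ih+k-1 .$$

The hypothesis gives $\ell\le cL$ and $k\le J\le33cL$. Hence $h\ge n/(8J)$ and $n_J\le n/2$. Define $\tilde a(m)$ by the formula of Theorem 1 with target $m$, using $\widehat{acc}$ in place of $acc$.

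Since $\sum_i ih\ge nJ/16$, exact measurements would give error at most $2^ke^{-nJ/(16N)}\le\epsilon/2$ at every target. For every target, the $x_i$ are proportional to $i$. Measurement therefore adds at most

$$\sum_iW_i\,|\widehat{acc}(n_i)-acc(n_i)|,$$

a bound that does not depend on the target. By Lemmas 1 and 3, its expectation is at most

$$6^J\cdot5k\sqrt J\,e^{-L/2}\le\tfrac12e^{5J-L/2}\le\epsilon/2 .\qquad\square$$

**Corollary 1** *Let $d\le(\ln N)/10$. Run Figure 1 for a $k$-local rule with $n=\lceil CN(k+\ell)/\ln N\rceil$, taking $\hat n=N$ if $n\ge N$. With probability at least $0.9$,*

$$acc(\hat n)\ge acc(N)-5\epsilon\qquad\text{and}\qquad\hat n\le\max\{n,\ n_{min}(\epsilon)\}.$$

**Proof:** If $n<N$ and $C$ is large, then $N$ is large and $L\ge\frac12\ln N$. Apply Theorem 5 with $\epsilon/10$. By Markov's inequality, all forecasts are within $\epsilon$ with probability at least $0.9$. On this event, $\max\{n,n_{min}(\epsilon)\}$ passes the test in Figure 1, and every size that passes has accuracy at least $acc(N)-5\epsilon$. □

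## 5 Adapting the number of neighbors

Theorem 5 gives nothing once $k$ exceeds $\log n$, and Section 6 shows that its dependence on $k$ is necessary for general local rules. Majority voting is commonly used with much larger $k$. For that rule we can avoid the loss by letting the number of voters shrink with the sample.

**Theorem 6** *Consider two-class majority voting among $k$ neighbors, with $k$ odd. Let $L=\ln(n/(k\Gamma^2))$, and suppose $n\le N\le cnL/\ell$. Then $acc(N)$ can be estimated from $n$ instances with expected error at most $\epsilon$, for every distribution.*

**Proof:** Write $k=2r-1$. For $\theta\in(0,1]$, define a *race rule* as follows. Draw $I_0,I_1$ independently from $1+\operatorname{Bin}(r-1,\theta)$. Scan the neighbors in order, continuing with fair random labels if they run out. Predict the first class $j$ to occur $I_j$ times. This rule is $k$-local, and at $\theta=1$ it is the majority vote. Let $H(\theta)$ be its accuracy at Poisson size $\theta N$.

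*An integral formula.* Given the test instance, the ranks of the two classes form independent Poisson processes. Extend both beyond rank 1 at equal rates, to represent the random labels. Each process is the image of a homogeneous process of rate $\theta$ under a monotone map that does not depend on $\theta$. Thus

$$H(\theta)=\iint\kappa_\theta(u)\kappa_\theta(u')\chi(u,u')\,du\,du',$$

where $0\le\chi\le1$ does not depend on $\theta$, and

$$\kappa_\theta(u)=\sum_{i=0}^{r-1}\binom{r-1}i\theta^i(1-\theta)^{r-1-i}\,\frac{\theta^{i+1}u^ie^{-\theta u}}{i!}\qquad(u\ge0).$$

This extends $H$ analytically to $\operatorname{Re}\theta>0$.

*A bound independent of $k$.* Let $v=1/\theta$ satisfy $\operatorname{Re}v\ge3/4$. We write $\lesssim$ for an inequality up to a factor $C|v|^C$, and claim that $\|\kappa_\theta\|_1\lesssim1$.

For real $\omega$, put $p=\mathrm i\omega$, $D=1+vp$, $\phi=1-p/D$ and $\xi=|p/D|$. The Fourier transform of $\kappa_\theta(\cdot+r-1)$ is

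$$g=D^{-1}(e^p\phi)^{r-1}.$$

Since $\operatorname{Re}(D/p)=\operatorname{Re}v$, we have $\xi\le4/3$ and

$$|\phi|^2=1-(2\operatorname{Re}v-1)\xi^2\le e^{-\xi^2/2}.$$

From $|D|\ge\frac34|\omega|$ and $1\le|D|+|v||\omega|$ we get $1+|\omega|\lesssim|D|\lesssim1+|\omega|$. Moreover,

$$\phi+\frac{d\phi}{dp}=\frac pD\Big(v+\frac vD-1\Big),$$

whose modulus is $\lesssim\xi$. It follows that

$$|g|\lesssim\frac{e^{-r\xi^2/4}}{1+|\omega|},\qquad|g'|\lesssim\frac{(1+r\xi)e^{-r\xi^2/4}}{1+|\omega|}\lesssim\frac{\sqrt r\,e^{-r\xi^2/8}}{1+|\omega|}.$$

Substituting $\tau=|\omega|/(1+|\omega|)$, which is $\lesssim\xi$, gives

$$\int\frac{e^{-r\xi^2/4}}{(1+|\omega|)^2}\,d\omega\lesssim r^{-1/2}.$$

Therefore $\|g\|_2\|g'\|_2\lesssim1$. The claim now follows from Plancherel's theorem and Carlson's inequality $\|f\|_1^2\le2\pi\|f\|_2\|uf(u)\|_2$. Hence there are absolute constants $C_0\ge1$ and $b\in\mathbb N$ with

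$$|\theta^bH(\theta)|\le C_0\quad\text{whenever }\operatorname{Re}(1/\theta)\ge3/4 .$$

*The forecast.* The map $\theta=2x/(1+x)$ sends $\Omega$ into this region. Take $J=\lceil16(N/n)\ln(2C_0/\epsilon)\rceil$ and $x_i=in/(8JN)$, with images $\theta_i$. Lemma 1 gives

$$\Big|H(1)-\sum_iw_i\theta_i^bH(\theta_i)\Big|\le\epsilon/2,\qquad\frac n{8JN}\le\theta_i\le\frac n{4N}.$$

Estimate $H(\theta_i)$ by summing the race rule's $\widehat{acc}(m)$ over $0\le m\le n/2$, with Poisson weights of mean $\theta_iN$. By Chebyshev's inequality, the omitted weight is $O(1/n)$.

Given the label sequence and the other threshold, deleting an instance of class $j$ changes the winner for at most one value of $I_j$. The largest binomial probability therefore gives $\beta\le C/\sqrt{k\theta_i}$ in Lemma 3. A Poisson variable $M$ of mean $t$ satisfies $E[M^{-1/2};M\ge1]\le\sqrt{2/t}$, and $m=0$ incurs only testing error. So each $H(\theta_i)$ is estimated with expected error at most

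$$Cn^{-1/2}+C\Gamma\theta_i^{-1}\sqrt{k/N}\le CJ^2e^{-L/2}.$$

*Returning to a fixed sample size.* Put $a=2\sqrt{k/N}$, which is below 1 because $L\ge\ell/c$ is large. The number of instances of rank at most $a$ is $\operatorname{Bin}(N,a)$ in one model and Poisson with mean $Na$ in the other. These laws are within total variation distance $a$ [1]. Given the number, the instances have the same law in both models. They determine the vote unless there are fewer than $k$, an event of probability at most $4/(Na)$. Thus $|H(1)-acc(N)|\le4\sqrt{k/N}$.

The total expected error is at most $\epsilon/2+C\,6^JJ^2e^{-L/2}$. Since $J\le CcL$ and $\ln2\le\ell\le cL$, this is at most $\epsilon$ for small $c$. □

## 6 Comparison with arbitrary procedures

We now allow a procedure to examine its $n$ instances in any way. Call an algorithm *interpolating* if, whenever a feature vector occurs in the training set with only one class, it predicts that class there. Fully grown decision trees are interpolating. The proof below uses the moment-matching method developed for unseen species [17, 19].

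**Theorem 7** *Let $n$ be sufficiently large, let $n^{-1/4}\le\epsilon\le1/100$, and let features lie on the real line. No procedure that sees $n$ instances performs any of the following tasks with probability at least $2/3$ for every distribution.*

*(a) For $N\ge Cn\ln n/\ell$: estimating $acc(N)$ to within $\epsilon$, for two-class nearest neighbor.*

*(b) For $k\le\ln n$ and $N\ge Cn\ln n/k$: estimating $acc(N)$ to within $1/8$, for a certain $k$-local rule whose number of classes depends on $N$. For $k=1$, this holds with two classes for every interpolating algorithm.*

*(c) For $N\ge Cn\ln n/\epsilon$: distinguishing $n_{min}(\epsilon)=1$ from $acc(n)\le acc(N)-1/2$, for nearest neighbor with unrestricted classes, given that the curve is well behaved.*

**Proof:** Put $K=\lceil\log_2(200n)\rceil$, and take $k=1$ in parts (a) and (c). Let $\sigma$ be a finitely supported signed measure on $(0,K/12]$, to be chosen later, with

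$$\sum_u|\sigma_u|=1,\qquad\sum_u\sigma_uu^j=0\quad(k\le j\le K).\tag3$$

*Two random distributions.* Create $M$ widely separated clusters, where $M$ is large. Independently, each cluster receives parameter $u$ with probability $2n|\sigma_u|/(uM)$, and is otherwise empty. A cluster with parameter $u$ has weight $u/(2n)$. Normalizing the weights gives the cluster probabilities.

The total weight with parameter $u$ has mean $|\sigma_u|$. For any set of parameters, the total weight has variance at most $K/n$. With probability $1-o(1)$, each of the few totals used below is therefore within $o(\epsilon)$ of its mean, both before and after normalization.

Under hypothesis $+$, a cluster is *structured* if $\sigma_u>0$ and *noisy* otherwise. Under hypothesis $-$, the types are exchanged. In a noisy cluster, labels are independent and uniform on $q$ classes.

For $k=1$, a cluster is a single point, and a structured cluster has one uniformly chosen label. For $k\ge2$, take a prime $q>N^3$. A cluster is then uniform on $q$ nearby points identified with $\mathbb F_q$, and a structured cluster is labeled by its own uniformly random polynomial of degree below $k$. The local rule fits such a polynomial to the $k$ nearest instances, provided they lie at distinct points of the test instance's cluster. Otherwise it predicts 0.

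*The hypotheses are indistinguishable.* Draw a Poisson number of instances, with mean $u$, from each cluster. At most $k$ instances at distinct points have the same law for both types. For $k\ge2$, repeated points in clusters with at most $k$ instances have total probability at most $2nk^2/q=o(1)$.

Write $\pi_j(u)=e^{-u}u^j/j!$. The probability that a cluster yields $j$ instances and is structured differs between the hypotheses by

$$\frac{2n}{jM}\sum_u\sigma_u\pi_{j-1}(u).$$

For noisy clusters the difference is the negative of this. Expand $\pi_i$ in powers of $u$ and use (3) to obtain

$$\sum_{i\ge k}\Big|\sum_u\sigma_u\pi_i(u)\Big|\le\sum_{j>K}\frac{(K/6)^j}{j!}\le2^{-K}.$$

Summing over clusters, the two samples are within total variation distance $2n2^{-K}+o(1)\le0.02$. With probability $1-o(1)$ each contains at least $n$ instances. In random order, these are independent draws from the normalized distribution. Hence no procedure using $n$ instances identifies both hypotheses with probability $2/3-o(1)$.

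*Choosing $\sigma$.* Let $0\le a<b\le K/24$. Take as nodes the $K+1$ extreme points of the Chebyshev polynomial $T_K$, transferred to $[b,K/12]$. Let $\lambda_u$ be the Lagrange weights for evaluation at $a$, so that $f(a)=\sum_u\lambda_uf(u)$ for polynomials of degree at most $K$. These weights alternate in sign, as do the values of $T_K$ at the nodes. Therefore

$$\sum_u|\lambda_u|\le T_K(1+48b/K)\le e^{10\sqrt{bK}}.\tag4$$

For (a), take $q=2$, $a=0$, $b=\ell^2/(400K)$ and $\sigma=\lambda/\sum|\lambda_u|$. Then (3) holds, and (4) gives $\Delta:=\sum\sigma_u\ge\sqrt\epsilon$. Under hypothesis $\pm$, the structured mass $\mu$ is within $\epsilon$ of $(1\pm\Delta)/2$.

Every nonempty cluster has probability at least $b/(4n)$, so $N$ instances miss it with probability at most $\epsilon$. Thus $acc(N)$ lies between $(1+\mu)/2-\epsilon$ and $(1+\mu)/2$. The accuracies under the two hypotheses differ by at least $\Delta/2-2\epsilon>2\epsilon$. This proves (a).

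For (b) and (c), fix $\eta\le1/100$ and take $b=k^2/(100K)$ and $a=\eta b/e$. Let $\sigma$ be the normalization of

$$\delta_a-\sum_u\lambda_u(a/u)^k\delta_u ,$$

where $\delta_u$ is a unit mass at $u$. This measure annihilates $u^kf(u)$ whenever $\deg f\le K$, so (3) holds. By (4), the subtracted sum has total variation at most $\eta^k\le\eta$. Hence $\sigma_a\ge1-\eta$.

Under $-$, the structured mass is at most $2\eta$, and every classifier has accuracy at most $1/q+2\eta$. Under $+$, clusters with parameter $a$ are structured and have total mass at least $1-2\eta$. If $N\ge CnK/(\eta k)$, each of them expects at least $400k$ training instances, and receives fewer than $k$ with probability at most $0.01$. For $k\ge2$, some training point is repeated with probability at most $N^2/q\le0.01$. Thus $acc(N)\ge0.96$. When $k=1$, this argument uses only interpolation. Taking $\eta=1/100$, and $q=2$ when $k=1$, proves (b).

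For (c), take $\eta=\epsilon/10$ and $q=\lceil10/\epsilon\rceil$, and append the cluster's index to every label. This reveals nothing new. With cluster probabilities $p_j$, nearest neighbor now has the exact curve

$$acc(m)=\sum_jp_j\alpha_j\big(1-(1-p_j)^m\big),$$

where $\alpha_j$ is 1 for structured clusters and $1/q$ for noisy ones. The curve is well behaved. Under $-$ it never exceeds $\epsilon$, so $n_{min}(\epsilon)=1$. Under $+$ we have $acc(n)\le2\eta+a\le3\eta$, while $acc(N)\ge0.96$. □

Nearest neighbor is $k$-local for every $k$. Parts (a) and (b) together therefore match Theorem 5 in $n$, $k$ and $\epsilon$, within the stated ranges. In the worst case, inspecting the instances improves on our curve-based forecast by at most a constant factor. Part (c) matches Corollary 1 for nearest neighbor at fixed $\epsilon$. Table 1 collects the results.

| Algorithms | Forecasts possible up to order | Impossible beyond order |
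|---|---|---|
| Nearest neighbor | $n\ln n/\ell$ | $n\ln n/\ell$ |
| $k$-local, worst case | $n\ln n/(k+\ell)$ | $n\ln n/(k+\ell)$ |
| Two-class majority of $k$ | $n\ln(n/k)/\ell$ | matched for $k=1$ |
| Interpolating | not claimed | $n\ln n$ |

Table 1: Forecast horizons from $n$ instances in fixed dimension, in the parameter ranges of Theorems 5–7

Some restriction on dimension is necessary. Let $d\ge8\ln(100N)$ and $N\ge100n$. Put mass $5/N$ at the origin, and spread the rest uniformly on the Euclidean unit sphere with class 1. Two sphere points are within distance 1 with probability at most $e^{-d/8}$. Nearest neighbor thus has $acc(N)=1$ if the origin has class 1, and $acc(N)\le0.01+e^{-5}+5/N<0.1$ if it has class 0. A sample of size $n$ contains the origin with probability at most $0.05$, so it cannot tell these cases apart.

## 7 Other related work

The closest mathematical precedent is the prediction of unseen species. Orlitsky, Suresh and Wu [11] showed that $n$ observations predict the number of new species in a further sample of order $n\log n$, and no further. Polyanskiy and Wu [12] studied that problem using complex analysis. The species curve is a sum of one-dimensional terms. A learning curve also involves geometry, labels and a decision rule, and our bounds on its analytic continuation are what allow similar tools to apply.

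Snapp and Venkatesh [15] derived asymptotic expansions of nearest-neighbor risk under smoothness assumptions. Zheng, Achanta and Benjamini [21] used a moment representation to extrapolate accuracy in the number of classes. Kong and Valiant [10] estimated the best achievable linear prediction error from few instances, under conditions on the feature distribution. Wang and Xu [18] recently proved a sharp stability exponent for extrapolating the population bias of ridge regression. To our knowledge, earlier work gives neither distribution-free forecasts for local rules at an unbounded multiple of the sample size, nor a relation between the forecast horizon and the schedule.

A different approach is to modify the algorithm. Bousquet et al. [3] make any classifier's learning curve monotone. Theorems 3(a) and 7(c) show that monotonicity, even with concavity, does not by itself permit distant forecasts.

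## 8 Conclusion

For local rules, a partial learning curve does determine part of its own future. With exact measurements, the reach of a schedule is governed by its total size. With measurements from $n$ instances in fixed dimension, the reach is of order $n\log n$ for fixed $k$ and $\epsilon$. A short arithmetic schedule attains it, and in the worst case no other use of those instances does better.

These results also settle the detection problem of [13] for nearest neighbor in fixed dimension, at small fixed tolerance. A vanishing fraction of the database suffices. However, the number of instances required cannot be bounded in terms of $n_{min}$, even for well-behaved curves when the number of classes is unrestricted.

Two gaps remain. For algorithms of support size $k$, the correct power in Theorem 2 lies between $k$ and $2k$. For majority voting, we have proved a matching lower bound only at $k=1$.

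## References

[1] Barbour, A. D., and Hall, P. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society 95* (1984).

[2] Borwein, P., and Erdélyi, T. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[3] Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. Monotone learning. In *Conference on Learning Theory* (2022).

[4] Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory* (2020).

[5] Devroye, L., and Wagner, T. J. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory 25* (1979).

[6] Efron, B., and Stein, C. The jackknife estimate of variance. *Annals of Statistics 9* (1981).

[7] Frey, L. J., and Fisher, D. H. Modeling decision tree performance with the power law. In *Seventh International Workshop on Artificial Intelligence and Statistics* (1999).

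[8] Håstad, J. Almost optimal lower bounds for small depth circuits. In *Symposium on Theory of Computing* (1986).

[9] John, G., and Langley, P. Static versus dynamic sampling for data mining. In *Knowledge Discovery and Data Mining* (1996).

[10] Kong, W., and Valiant, G. Estimating learnability in the sublinear data regime. In *Neural Information Processing Systems* (2018).

[11] Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences 113* (2016).

[12] Polyanskiy, Y., and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] Provost, F., Jensen, D., and Oates, T. Efficient progressive sampling. In *Knowledge Discovery and Data Mining* (1999).

[14] Rogers, W. H., and Wagner, T. J. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics 6* (1978).

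[15] Snapp, R. R., and Venkatesh, S. S. Asymptotic expansions of the $k$ nearest neighbor risk. *Annals of Statistics 26* (1998).

[16] Stone, C. J. Consistent nonparametric regression. *Annals of Statistics 5* (1977).

[17] Valiant, G., and Valiant, P. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Symposium on Theory of Computing* (2011).

[18] Wang, Z., and Xu, X. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

[19] Wu, Y., and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics 47* (2019).

[20] Yan, C., Mohr, F., and Viering, T. LCDB 1.1: A database illustrating learning curves are more ill-behaved than previously thought. In *Neural Information Processing Systems* (2025).

[21] Zheng, C., Achanta, R., and Benjamini, Y. Extrapolating expected accuracies for large multi-class problems. *Journal of Machine Learning Research 19* (2018).
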